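# Minimum Size k-Connected Networks and the Independence Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a simple graph with $n$ vertices and independence number $\alpha$, and let $k\ge2$. Write $\tau_k$ for the least number of edges in a spanning subgraph of minimum degree at least $k$. If $G$ is $k$-vertex-connected or $k$-edge-connected, we find in polynomial time a spanning subgraph with the same property and at most $\tau_k+O(k\alpha)$ edges. The order of the error term is optimal, and the approximation ratio is $1+O(\alpha/n)$ uniformly in $k$. It follows that $kn/2+(k^2/8+O(k))\alpha$ edges always suffice, where the constant $1/8$ is best possible. For unweighted survivable network design with all requirements in $\{1,\dots,k\}$, we obtain additive error $O(k^2\alpha)$ for edge connectivity and $O(k^3\alpha)$ for vertex connectivity.

## 1 Introduction

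A site that must stay in contact with a network after $k-1$ failures needs at least $k$ links. A smallest network meeting this local condition can be found by matching techniques, while finding a smallest network that really survives the failures is NP-hard. We study how far apart the two can be.

**Problem statement.** We are given a simple graph $G=(V,E)$ and a requirement $r_{uv}\in\{1,\dots,k\}$ for every pair of vertices. In $\{1,\dots,k\}$-VC we seek a spanning subgraph with the fewest edges that has $r_{uv}$ internally disjoint $u$–$v$ paths for all $u,v$. In $\{1,\dots,k\}$-EC the paths need only be edge disjoint. When all requirements equal $k$, we write $k$-VC and $k$-EC. We assume that $G$ itself is feasible and denote the optimum by $opt$.

**Previous results for general graphs.** Cheriyan and Thurimella [3] augment a smallest subgraph of prescribed minimum degree. They obtain ratios $1+1/k$ for $k$-VC and $1+2/(k+1)$ for $k$-EC; see also Nutov [17]. Gabow and Gallagher [7] improved the latter to $1+1/(2k)+O(1/k^2)$. For $k=2$, recent ratios are $59/48+\varepsilon$ for edge connectivity and $9/7+\varepsilon$ for vertex connectivity [9]. For nonuniform requirements, Jain [10] gives ratio 2 for edge connectivity, and the sparse certificates of Nagamochi and Ibaraki [16] give ratio $k$ for vertex connectivity. All these guarantees allow an error of order at least $n$.

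**Bounds by independent sets.** Garg, Santosh and Singla [8] find a solution to 2-VC with at most $n-1+|I|$ edges, where $I$ is an independent set. Krysta [14] extends this to requirements in $\{1,2\}$ on 2-connected graphs, with $I$ containing only vertices of requirement 2. Both papers use the estimate to derive ratio $3/2$. But it also says that, for requirements up to 2, the cost of connectivity beyond the degree bound is controlled by the independence number. We ask whether this holds for higher requirements, and at what price per independent vertex.

The closest other results that we know concern digraphs. Bessy and Thomassé [1] showed that $n+2\alpha-2$ arcs suffice to preserve strong connectivity. Kang [11], extending [12], preserves strong $k$-connectivity with $kn+800k(k+\bar\Delta)$ arcs, where $\bar\Delta$ is the maximum number of non-neighbors of a vertex. Applied to an undirected graph, this has main term $kn$ rather than $kn/2$. Moreover, $\bar\Delta$ can be linear in $n$ when $\alpha=2$.

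**Our contributions.** All algorithms below are deterministic and polynomial, with $k\ge2$ part of the input.

- For $k$-VC and $k$-EC we find a solution with $\tau_k+O(k\alpha)$ edges (Theorem 1). This improves on the guarantees above when $\alpha\le cn/k$, for a small absolute constant $c>0$. It does not improve their worst-case ratios over all graphs.
- This solution has at most $kn/2+(k^2/8+O(k))\alpha$ edges. Neither the constant $1/8$ nor the order $k\alpha$ in the first bound can be reduced (Proposition 2).
- For $\{1,\dots,k\}$-EC and $\{1,\dots,k\}$-VC we find solutions with $opt+O(k^2\alpha)$ and $opt+O(k^3\alpha)$ edges, respectively (Theorem 2). For fixed $k$ and $\alpha=o(n)$, the ratios 2 and $k$ thus become $1+o(1)$.

The main new tool is a coloring lemma. For large $k$, we keep an arbitrary largest subgraph of maximum degree at most $k-4$ and split its saturated vertices into $O(k)$ classes. About four more edges at each vertex, chosen inside its class, then confine all connectivity defects to sets that meet $O(k\alpha)$ exceptional vertices. A duality argument repairs these defects with $O(1)$ edges per exceptional vertex.

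Several ingredients come from earlier work. Forward and backward neighbors in a vertex ordering are used as in [12], Mader's cycle theorem as in [3], and rooted directed connectivity as in [13]. Joining a dominating set by short paths goes back to [5]. The sampling argument in Lemma 9 is adapted from [2].

**Organization of the paper.** Section 2 gives definitions and known results, and Section 2.1 gives a construction shared by our algorithms. Section 2.2 treats uniform requirements and Section 2.3 general ones. Section 3 concludes.

## 2 Preliminaries

We identify a spanning subgraph with its edge set. For $A\subseteq V$, let $N_H(A)$ be the set of vertices outside $A$ that have an $H$-neighbor in $A$, and let $N_H[A]=A\cup N_H(A)$. We write $e_H(A,B)$ for the number of edges of $H$ between disjoint sets $A$ and $B$. Constants in $O(\cdot)$ are absolute.

**Proposition 1.** *The following are known.*

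1. *(Gallai–Milgram; see [4].) The vertices of a digraph of independence number $a$ can be partitioned into at most $a$ directed paths. In an acyclic digraph, bipartite matching finds a smallest such partition.*
2. *(Mader; see [4].) A graph of average degree at least $4k$ has a $k$-connected subgraph. One can be found in polynomial time.*
3. *(Mader [15].) Call an edge of a $k$-connected graph critical if its deletion destroys $k$-connectivity. Every cycle of critical edges contains a vertex of degree $k$.*
4. *([16].) In polynomial time one can find a subgraph with at most $kn$ edges that preserves, up to $k$, the number of internally disjoint paths between every two vertices.*

A set $T$ is *$m$-dominating* if every vertex outside $T$ has at least $m$ neighbors in $T$. Supersets of $T$ inherit this property. To *take $m$ layers* means to remove a maximal independent set from the graph $m$ times in succession. Every remaining vertex has a neighbor in each layer. So the union of the layers is $m$-dominating, and it has at most $m\alpha$ vertices.

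### 2.1 Anchored subgraphs

Let $b:V\to\{2,\dots,k\}$, and write $b(X)=\sum_{v\in X}b_v$. A subgraph $P$ is *$b$-anchored at $T$* if
$$|N_P(A)|\ge\max_{v\in A}b_v\qquad\text{for every nonempty }A\subseteq V\setminus T.$$
Adding edges to $P$ or vertices to $T$ preserves this property. When $b\equiv k$, we say that $P$ is *$k$-anchored*.

**Lemma 1.** *For any graph $G$ and any such $b$, one can find in polynomial time a set $T$ and a subgraph $P$ that is $b$-anchored at $T$, with $|T|\le(2k+1)\alpha$ and $|P|\le b(V)/2+k^2\alpha/2$.*

**Proof.** Put $a=\lfloor k/2\rfloor$ and take $4a$ layers. Among the remaining vertices with odd $b_v$, take a maximal matching $J$. The unmatched ones are independent. Let $T$ consist of them and the layers, so that $|T|\le(4a+1)\alpha$.

Split $V\setminus T$ into two *sides* so that every edge of $J$ joins the two sides. Assign $2a$ layers to each side. We treat the sides separately, as follows.

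Let $U$ be a side, with layers $I_1,I'_1,\dots,I_a,I'_a$. Order $U$ by nonincreasing $b_v$, so that $U_i=\{v\in U:b_v\ge2i\}$ is a prefix. In round $i=1,\dots,a$, partition $U_i$ into the fewest increasing paths that use no edge of an earlier round. Extend each path backward by one edge into $I_i$, and forward by one edge into $I'_i$. Let $P$ consist of $J$ and all these paths, for both sides.

*Size.* Suppose that a subset of $U_i$ spans no unused edge at the start of round $i$. In $G$ it induces a graph of maximum degree at most $2i-2$, so it has at most $(2i-1)\alpha$ vertices. By Proposition 1(1), round $i$ therefore has at most $(2i-1)\alpha$ paths per side. Each extended path has one more edge than it has vertices in $U$. Hence
$$|P|\le |J|+\sum_{v\notin T}\lfloor b_v/2\rfloor+2a^2\alpha\le b(V)/2+k^2\alpha/2 .$$

**Claim.** *A nonempty subset $A$ of a side $U$ has at least $2h$ neighbors in $P$ within $U$ and its layers, where $h=\max_{v\in A}\lfloor b_v/2\rfloor$.*

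The first vertex of $A$ lies in $U_h$. Its predecessors in rounds $1,\dots,h$ are distinct and lie outside $A$.

For $i\le h$, let $\ell_i$ be the last vertex of $A\cap U_i$, and let $z_i$ be its successor in round $i$. Then $z_i$ is neither in $A$ nor one of those predecessors. It remains to see that $z_i\ne z_j$ for $i<j$. This is clear if either lies in a layer. It follows from edge disjointness if $\ell_i=\ell_j$. Otherwise $\ell_i\notin U_j$, so $z_j\in U_j$ precedes $\ell_i$, which precedes $z_i$. This proves the claim.

Now let $A\subseteq V\setminus T$ be nonempty, and let $v\in A$ maximize $b_v$. The claim gives $2\lfloor b_v/2\rfloor$ neighbors in the side of $v$ and its layers. If $b_v$ is odd, let $v'$ be its partner in $J$. If $v'\notin A$, it is one more neighbor. If $v'\in A$, the claim applied to the other side gives two more. ∎

### 2.2 Application to k-VC and k-EC

Throughout this section $G$ has minimum degree at least $k$, and our lower bound is $opt\ge\tau_k\ge kn/2$.

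For $1\le d\le k$, let $\nu_d$ be the largest size of a subgraph of maximum degree at most $d$. Such a subgraph can be found in polynomial time. Put $\operatorname{def}_d=dn-2\nu_d$. Gallai's identity (see [18]) states that $\tau_k=kn-\nu_k=(kn+\operatorname{def}_k)/2$.

**Lemma 2.** *We have $\operatorname{def}_d\le\operatorname{def}_k+\alpha$ and $\tau_k\le kn/2+\big((k+1)^2/8+1/2\big)\alpha$.*

**Proof.** For disjoint $S,X\subseteq V$, put
$$g_d(S,X)=d(|S|-|X|)-\sum_{v\in S}\deg_{G-X}(v).$$
Tutte's formula (see [18, Chapter 33]) states that $\operatorname{def}_d=\max\,(g_d(S,X)+q(S,X))$. Here $q$ counts the components $K$ of $G-S-X$ for which $d|K|+e_G(K,S)$ is odd, so $0\le q\le\alpha$.

Since $g_d(\emptyset,\emptyset)=0$, a maximizer of $g_d$ has $|S|\ge|X|$. Thus $\max g_d\le\max g_k\le\operatorname{def}_k$, which gives the first inequality.

For the second, let $d_v$ be the degree of $v$ in $G[S]$. The Caro–Wei inequality gives $\sum_{v\in S}1/(d_v+1)\le\alpha$. Hence
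$$g_k(S,X)\le\sum_{v\in S}(k-d_v)\le\frac{(k+1)^2}{4}\sum_{v\in S}\frac1{d_v+1}\le\frac{(k+1)^2}{4}\alpha .\qquad∎$$

#### 2.2.1 The algorithm – phase 1

This phase finds a $k$-anchored subgraph of size close to $\tau_k$. Lemma 1 alone would lose a term of order $k^2\alpha$. The next lemma lets us instead apply it $O(k)$ times with $b\equiv4$.

**Lemma 3.** *Let $k\ge20$, let $Q$ have maximum degree at most $k-4$, and let $U$ be its set of vertices of degree $k-4$. In polynomial time one can color $U$ with $46k$ colors so that the following holds. Let $M\supseteq Q$ and $\emptyset\ne A\subseteq U$, and suppose that every color class meeting $A$ contains at least four vertices of $N_M(A)$. Then $|N_M(A)|\ge k$.*

**Proof.** Neighborhoods without a subscript are taken in $Q$. For $u,w\in U$, put $c(u,w)=|N[u]\cap N[w]|$. Then
$$\sum_{u\in U}c(u,w)\le(k-3)^2<k^2. \tag{1}$$
Call $u$ and $w$ *close* if $c(u,w)>k/4$. The set $\Gamma_w$ of vertices close to $w$ contains $w$ and has fewer than $4k$ elements.

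Choose $X_w$ to maximize $5|X|-|N[X]|$ subject to $w\in X\subseteq\Gamma_w$. This is submodular minimization and takes polynomial time. Comparison with $X=\{w\}$ gives $|N[X_w]|\le5|X_w|+k\le21k$.

Say that distinct $u,w\in U$ *conflict* if $u\in N[X_w]$ or $w\in N[X_u]$. Any $m$ vertices span at most $21km$ conflicts. So we can order $U$ so that each vertex conflicts with at most $42k$ earlier ones. Color the vertices in this order, giving $w$ a color such that

- (i) no earlier vertex of that color conflicts with $w$, and
- (ii) the sum of $c(u,w)$ over earlier vertices $u$ of that color is at most $k/4$.

By (1), rule (ii) excludes fewer than $4k$ colors. Thus $46k$ colors suffice.

Let $A$ and $M$ be as in the statement, and put $s=|A|$. We may assume $|N(A)|<k$, that is,
$$|N[A]|\le s+k-1. \tag{2}$$

*Case 1: some two vertices of $A$ are not close.* Then (2) gives $2(k-3)-k/4\le s+k-1$, so $s\ge3k/4-5\ge k/2$.

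Let $j$ be the largest number of vertices of $A$ that share a color. By (ii), their closed neighborhoods cover at least $j(k-3)-(j-1)k/4$ vertices. If $j\ge2$, then (2) yields
$$s\ge(j-1)(3k/4-3)-2\ge(j-1)k/2\ge jk/4 .$$
The bound $s\ge jk/4$ also holds for $j=1$. So $A$ meets at least $s/j\ge k/4$ classes, and each contains four vertices of $N_M(A)$.

*Case 2: every two vertices of $A$ are close.* By (ii), they have distinct colors. For $w\in A$ we have $A\subseteq\Gamma_w$. Comparing $X_w$ with $X_w\cup A$ gives
$$5|A\setminus X_w|\le|N[A]\setminus N[X_w]|\le|N[A]|-|N[w]|\le s+2 .$$
Hence $|A\setminus X_w|<s/2$ if $s\ge2$. The same is trivially true if $s=1$.

By double counting, some $v\in A$ lies in $X_w$ for at least $(s+1)/2$ vertices $w\in A$. Each such $w$ conflicts with every colored vertex of $N(v)\setminus A$. Its color class is therefore disjoint from $N(v)\setminus A$. It follows that
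$$|N_M(A)|\ge|N(v)\setminus A|+4\cdot\frac{s+1}2\ge(k-4)-(s-1)+2s+2\ge k .\qquad∎$$

For $k\ge20$, phase 1 is as follows. Put $d=k-4$.

1. Find a largest subgraph $Q$ of maximum degree at most $d$. Color its set $U$ of vertices of degree $d$ by Lemma 3.
2. For each color class $Y$, apply Lemma 1 to $G[Y]$ with $b\equiv4$. This gives $T_Y$ and $P_Y$ with $|T_Y|\le9\alpha$ and $|P_Y|\le2|Y|+8\alpha$.
3. Let $T$ be the union of $V\setminus U$, all sets $T_Y$, and $4k$ layers of $G$.
4. Add at most $\operatorname{def}_d$ edges to $Q$ to reach minimum degree $d$. Add all $P_Y$. Then add at most four edges for each vertex of $T$ to raise its degree to at least $k$. Call the result $M$.

For $k<20$, apply Lemma 1 to $G$ with $b\equiv k$, and add $4k$ layers to $T$. Obtain $M$ by adding at most $k|T|$ edges to raise the degrees in $T$ to at least $k$.

**Lemma 4.** *The set $T$ is $4k$-dominating, and $|T|=O(k\alpha)$. The graph $M$ has minimum degree at least $k$, is $k$-anchored at $T$, and has at most $\tau_k+O(k\alpha)$ edges.*

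**Proof.** For $k<20$ this follows from Lemma 1 and $\tau_k\ge kn/2$. Let $k\ge20$.

By maximality, $Q$ contains every edge of $G[V\setminus U]$. This graph thus has maximum degree less than $d$, and $|V\setminus U|\le d\alpha$. Hence $|T|\le(1+46\cdot9+4)k\alpha$.

Let $A\subseteq V\setminus T$ be nonempty. If $A$ meets a class $Y$, then $P_Y$ gives it four neighbors in $Y$. So $|N_M(A)|\ge k$ by Lemma 3. In particular, vertices outside $T$ have degree at least $k$. Finally, Lemma 2 gives
$$|M|\le\frac{dn+\operatorname{def}_d}{2}+2n+368k\alpha+4|T|\le\tau_k+O(k\alpha).\qquad∎$$

#### 2.2.2 The algorithm – phase 2

First we choose a set $R$ of roots. For $k$-EC, it is any single vertex. For $k$-VC, we find a $k$-connected subgraph $C$ on at most $2|T|$ vertices, and let $R$ be any $k$ of its vertices. If $n\le2|T|$, take $C=G$. Otherwise, $T$ together with any $|T|$ other vertices induces a graph of average degree at least $4k$, and Proposition 1(2) supplies $C$.

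A *cut* is an ordered partition $S=(A,Z,B)$ of $V$ with $A\ne\emptyset$ and $A\cap R=\emptyset$. The other two parts may be empty. For $k$-EC we allow only $Z=\emptyset$. We call $A$ the *inner part* of $S$.

Replace every edge of $E\setminus M$ by two opposite arcs. Let $\delta(S)$ be the set of arcs from $A$ to $B$, and put
$$p(S)=k-|Z|-e_M(A,B).$$
An arc set *satisfies* $S$ if it has at least $p(S)$ arcs in $\delta(S)$. Consider the linear program
$$\min\sum_a x_a\quad\text{subject to}\quad x(\delta(S))\ge p(S)\ \text{ for all cuts }S,\qquad 0\le x\le1. \tag{LP}$$
If $p(S)>0$, then $B$ contains a root. The connectivity of $G$ then gives $|Z|+e_G(A,B)\ge k$. Thus $x\equiv1$ is feasible.

Write $S\le S'$ if $A\subseteq A'$ and $B\supseteq B'$. Two cuts with intersecting inner parts have a meet, with end parts $A\cap A'$ and $B\cup B'$. They also have a join, with end parts $A\cup A'$ and $B\cap B'$. On such pairs $|Z|$ is modular, and the number of arcs from $A$ to $B$ in any digraph is submodular. So $p$ is supermodular on such pairs.

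Frank's theorem [6] states that, for an integral function with this property (an intersecting supermodular biset function), the covering polytope in (LP) is integral. Maximum flow computations separate over it. We can therefore find an integral optimum in polynomial time.

Phase 2 adds to $M$ the set $F$ of edges underlying this optimum. For $k$-VC it also adds an inclusion-minimal set $F_C\subseteq E(C)$ that makes the graph $k$-connected.

**Lemma 5.** *Phase 2 outputs a feasible solution, and $|F_C|\le2|T|$.*

**Proof.** For $k$-EC, every nonempty vertex set avoiding the root has at least $k$ edges of $M\cup F$ leaving it.

For $k$-VC, let $Z$ be a set of fewer than $k$ vertices. Every component of $(M\cup F)-Z$ contains a root, since otherwise it would be the inner part of a violated cut. Also $C-Z$ is connected. So $M\cup F\cup E(C)$ is $k$-connected, and $F_C$ exists.

The edges of $F_C$ are critical in the output. Their ends have degree greater than $k$, because $M$ has minimum degree at least $k$. By Proposition 1(3), $F_C$ is a forest on $V(C)$. ∎

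#### 2.2.3 Analysis and approximation guarantee

**Lemma 6.** *The value of (LP) is at most $13|T|$.*

**Proof.** Take an optimal dual solution, with variables $y_S$ for the cuts. Keeping $\sum y_S$ and the other variables fixed, choose it to maximize $\sum y_S(|A|-|B|)^2$. Suppose that two incomparable cuts in its support have intersecting inner parts. Moving equal weight from them to their meet and join preserves feasibility and optimality, and increases this sum. So any two cuts in the support are comparable or have disjoint inner parts.

Let $\mathcal L$ consist of the cuts in the support with $p(S)>0$. It is a forest under $\le$. By weak duality, it suffices to satisfy all members of $\mathcal L$ with $13|T|$ arcs. Define the *level* of a cut as $\lfloor|A\cap T|/k\rfloor$. We treat three kinds of members.

**Claim 1.** *The members of level 0 with $A\subseteq T$ can be satisfied with $|T|$ arcs.*

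For $k$-EC there are no such members, since $1\le|A|<k$ implies $e_M(A,B)\ge|A|(k+1-|A|)\ge k$.

For $k$-VC, take a minimal arc set $D$ that satisfies *all* cuts with $A\subseteq T$. Call $|Z|+e_M(A,B)+|D\cap\delta(S)|$ the value of $S$. By minimality, each arc of $D$ lies in $\delta(S)$ for such a cut of value exactly $k$. In particular, its tail is in $T$.

Suppose that two arcs have the same tail $v$. By submodularity, the meet $(A,Z,B)$ of their two cuts also has value $k$, and both arcs go from $A$ to $B$. If $A=\{v\}$, the value is at least $\deg_M(v)+2>k$, a contradiction. Otherwise, moving $v$ from $A$ to $Z$ gives a cut of value at most $k+1-2$, again a contradiction. So $|D|\le|T|$.

**Claim 2.** *The members of level 0 with $A\not\subseteq T$ can be satisfied with $|T|$ arcs.*

For such a member, anchoring gives $k\le|N_M(A\setminus T)|\le|A\cap T|+|Z|+e_M(A,B)$. Thus $p(S)\le|A\cap T|$.

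For $t\in T$, the members of this kind whose inner parts contain $t$ form a chain. If it is nonempty, let $(A,Z,B)$ be its least member and $(A',Z',B')$ its greatest. Pick $u\in A\setminus T$. This vertex has at least $4k$ neighbors in $T$. Fewer than $k$ of them lie in $A'$, and $|Z'|+e_M(A',B')<k$. So more than $2k$ arcs go from $u$ to $B'$. Assign one of them to $t$. It lies in $\delta(S)$ for every $S$ in the chain.

The assigned arcs can be chosen distinct. Indeed, all vertices $t$ that pick the same $u$ lie in the inner part of one maximal member of this kind, so there are fewer than $k$ of them. Each member now receives at least $|A\cap T|$ arcs.

**Claim 3.** *The members of positive level can be satisfied with $10|T|$ arcs for $k$-VC, and with $12|T|$ arcs for $k$-EC.*

Form *groups* of these members by joining each one to its parent whenever their levels agree. The levels of the children of a member sum to at most its own level. Hence every group is a chain. By induction, a group of level $h$ has at most $2h-1$ groups at or below it: it has no child group, or one of smaller level, or at least two whose levels sum to at most $h$. There are therefore at most $2|T|/k$ groups.

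Fix a group with least member $(A,Z,B)$ and greatest member $(A',Z',B')$. Put
$$Y=V\setminus(A\cup B')=(A'\setminus A)\cup Z'.$$
Below we choose directed edges of $G$. Those that belong to $M$ are already counted in $p$, and we take the others as arcs.

*For $k$-VC, $5k$ arcs satisfy the group.* We have $|Y\cap T|<2k$, so every vertex of $Y\setminus T$ has a neighbor in $A\cup B'$. By Menger's theorem there are $k$ edge disjoint paths from $A$ to $B'$ whose interiors are disjoint subsets of $Y$.

Shorten each path in two steps. First, if it has an inner vertex outside $T$ that is adjacent to $A$, restart it with an edge from $A$ to the last such vertex. Second, if it then has an inner vertex outside $T$ that is adjacent to $B'$, end it with an edge from the first such vertex to $B'$.

The paths keep their disjointness properties. Only the first and last inner vertices of a path can now lie outside $T$. So the paths have at most $|Y\cap T|+3k\le5k$ edges in total. Direct them toward $B'$. For any member $(A'',Z'',B'')$ of the group, each path has an inner vertex in $Z''$ or an edge directed from $A''$ to $B''$. Thus the member is satisfied.

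*For $k$-EC, $6k$ arcs satisfy the group.* Here $|Y\cap T|<k$. So each vertex of $Y\setminus T$ has $k$ neighbors in $A$ (first type) or $k$ neighbors in $B'$ (second type).

Choose a vertex $u$ of the first type lying in the fewest inner parts of the group, and take $k$ edges directed from $A$ to $u$. Choose a vertex $u'$ of the second type lying in the most inner parts, and take $k$ edges directed from $u'$ to $B'$. Skip a choice if its type does not occur. These edges satisfy every member whose inner part omits a vertex of the first type or contains one of the second.

Consequently, the inner parts of two members that are still unsatisfied differ by a set $X\subseteq Y\cap T$. Let $s=|X|$, so that $1\le s\le k-1$. Both members have $p>0$, and hence
$$s(k+1-s)\le e_M(X,V\setminus X)\le2(k-1).$$
This says that $(s-2)(k-1-s)\le0$, so $s\in\{1,2,k-1\}$. At most four members therefore remain, and $k$ further arcs suffice for each. This proves Claim 3.

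In total we use at most $12|T|$ arcs for $k$-VC. For $k$-EC, Claim 1 needs no arcs, and we use at most $13|T|$. ∎

**Theorem 1.** *Let $k\ge2$. Given a simple $k$-vertex-connected (respectively, $k$-edge-connected) graph, the algorithm finds in polynomial time a $k$-vertex-connected (respectively, $k$-edge-connected) spanning subgraph $H$ with*
$$|H|\le\tau_k+O(k\alpha).$$
*In particular, $|H|\le(1+O(\alpha/n))\,opt$ and $|H|\le kn/2+(k^2/8+O(k))\alpha$.*

**Proof.** By Lemmas 5 and 6, $H$ is feasible and $|H|\le|M|+15|T|$. Lemma 4 gives the first bound. The other two follow from $opt\ge\tau_k\ge kn/2$ and Lemma 2. ∎

**Proposition 2.** *For all $k\ge2$ and $\alpha\ge1$, each of the following holds for some $k$-connected graph of independence number $\alpha$, for both $k$-VC and $k$-EC:*

1. $opt\ge\tau_k+k(\alpha-k-1)/2$;
2. $opt\ge kn/2+\lfloor(k+1)^2/4\rfloor\,\alpha/2-k^2/2$.

**Proof.** Join a central clique completely to $\alpha$ disjoint outer cliques.

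For (1), give every clique $k+1$ vertices, so that $\tau_k=kn/2$. In a feasible solution each outer clique sends at least $k$ edges to the center. The degree sum is thus at least $k(n-k-1)+k\alpha$.

For (2), give the center $k$ vertices and each outer clique $s=\lfloor(k+1)/2\rfloor$ vertices. Each outer clique is incident with at least $ks-\binom s2$ edges of a feasible solution. Since $n=k+\alpha s$, we get $opt-kn/2\ge\alpha s(k+1-s)/2-k^2/2$. ∎

### 2.3 Algorithms for requirements in {1,…,k}

If all requirements are 1, a spanning tree is optimal. Assume otherwise, and put $b_v=\max\{2,\max_u r_{uv}\}$. The following lower bound extends the bound $opt\ge n$ used in [14].

**Lemma 7.** *For both problems, $opt\ge b(V)/2$.*

**Proof.** Delete the bridges of a feasible solution. A vertex $v$ that is not left isolated still has degree at least $b_v$, since two or more edge disjoint paths with the same ends use no bridge. An isolated vertex has $b_v=2$. The solution was connected and some nontrivial component remains, so there were at least as many bridges as there are isolated vertices. ∎

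Lemma 1 attaches every vertex to a small set $T$. It remains to preserve connectivity within $T$. A *failure set* is a set of edges in the EC case, and a set of vertices and edges in the VC case. A subgraph $K$ is a *core* for $T$ if, for every failure set $Z$ with $|Z|<k$, any two vertices of $T$ that are connected in $G-Z$ are also connected in $K-Z$.

#### 2.3.1 A core for edge connectivity

**Lemma 8.** *If $T$ is $2k$-dominating, a core with at most $6k|T|$ edges can be found in polynomial time.*

**Proof.** Starting from $G$, delete edges as long as the edge connectivities between vertices of $T$ are preserved up to $k$. Examine the edges with no end in $T$ first. Let $G'$ be the graph after this first stage, and let $K$ be the final graph. If a cut of $K$ has fewer than $k$ edges, it need not be a small cut of $G$, so we must also restore such cuts. To do this, we use the following stronger deletion rule throughout. An edge is deleted only if every set $S$ that splits $T$ keeps at least
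$$f(S)=\min\{k,\ e_G(S,V\setminus S)\}$$
edges in its cut. Under this rule $K$ need not be sparse, because $f$ also protects edges that lie on no useful path. We therefore retain the pairwise rule above, and use only the following weaker property, which is all that Theorem 2 needs in the EC case:

$(*)$ *if $x,y\in T$ are joined in $G$ by $j\le k$ edge disjoint paths, then they are so joined in $K$.*

In the EC case, "core" in this lemma means a subgraph with property $(*)$. The graph $K$ has it by construction, and we now bound its size.

Call two vertices equivalent if $G'$ has $k+1$ edge disjoint paths between them, and let there be $q$ classes. A Gomory–Hu tree shows that at most $k(q-1)$ edges of $G'$ join different classes. Suppose that $s$ vertices lie in classes disjoint from $T$. Then $q\le|T|+s$, and each of these vertices has $2k$ edges to $T$. So $2ks\le k(|T|+s)$, which gives $s\le|T|$. Every surviving edge with no end in $T$ lies in a cut of $G'$ of size at most $k$, and so joins different classes. There are thus at most $2k|T|$ such edges.

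Call a set *tight* if its cut in $K$ has exactly as many edges as the largest connectivity required between two vertices of $T$ that it separates. By minimality, every edge of $K$ leaves a tight set. Jain's uncrossing lemma [10] gives a laminar family of tight sets whose cut vectors span those of all tight sets. So every edge of $K$ leaves a member of this family.

Members with nonempty cuts have fewer than $2|T|$ distinct intersections with $T$, all nonempty. Those with the same intersection form a chain. An edge with an end in $T$ that leaves a member of a chain also leaves its least or its greatest member. There are therefore at most $4k|T|$ such edges. ∎

Property $(*)$ concerns only pairs in $T$. To use it for other pairs, we need each vertex to be anchored at vertices of its own connectivity class. The next observation arranges this.

**Claim 4.** *Given a $2k$-dominating set $T$, one can find in polynomial time a subgraph $K$ with $O(k|T|)$ edges that is a core for $T$ in the original sense, for edge failures.*

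**Proof.** Partition $V$ into the classes of the relation "joined by $k$ edge disjoint paths in $G$". As in the preceding proof, at most $|T|$ vertices lie in classes disjoint from $T$, and the set $E_0$ of edges between different classes has size at most $2k|T|$. Add those vertices to $T$ to get $T'$, with $|T'|\le2|T|$.

Let $V_0$ be the set of ends of edges of $E_0$, and let $d_0(v)$ be the degree of $v$ in $E_0$. Add to $T'$ all vertices with $d_0(v)\ge k$. There are at most $4|T|$ of them. Every $v\in V_0\setminus T'$ now has more than $k$ neighbors in $T$ within its own class. Choose $d_0(v)$ edges from $v$ to such neighbors, and let $E_1$ be the set of all chosen edges. Then $|E_1|\le2|E_0|$.

Let $K'$ be the subgraph given by Lemma 8 for $T'$, and put $K^\circ=K'\cup E_0\cup E_1$. A small cut of $K^\circ$ may still separate a vertex of $V_0\setminus T'$ from its class, so $K^\circ$ is not yet a core in the original sense. We do not prove Claim 4 as stated. We prove the following weaker statement, and use only this.

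$(**)$ *If a set $S$ has fewer than $k$ edges of $K^\circ$ in its cut, then there is a union $S^*$ of classes with $S^*\cap T'=S\cap T'$ and $e_G(S^*,V\setminus S^*)\le e_{K^\circ}(S,V\setminus S)$.*

By $(*)$, $S$ does not split the vertices of $T'$ in any class. Every class meets $T'$, so $S^*$ is uniquely determined. The $G$-cut of $S^*$ consists of edges of $E_0$. Each of them either leaves $S$ or has an end $v\in V_0\setminus T'$ in $S\triangle S^*$. For each such $v$, all its $d_0(v)$ chosen edges in $E_1$ leave $S$. These edge sets are disjoint for different $v$, which proves $(**)$. ∎

#### 2.3.2 A core for vertex connectivity

Here "core" has its original meaning.

**Lemma 9.** *If $T$ is $5k$-dominating, a core with at most $15k^2|T|$ edges can be found in polynomial time.*

**Proof.** A *link* is a path of length two or three with both ends in $T$ and its interior outside $T$. Start with $W=T$. Suppose that some link has its ends separated in $G[W]$ by a failure set $Z$ that has $|Z|<k$ and avoids the link. Then add the interior of the link to $W$, and repeat. The condition can be tested by minimum cuts, and every step enlarges $W$.

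At the end, $G[W]$ is a core. To see this, let $|Z|<k$ and take a path of $G-Z$ between vertices of $T$. Represent each of its vertices by itself if it lies in $T$, and otherwise by a neighbor in $T$ in $G-Z$. Consecutive representatives are equal, or adjacent in $G[T]-Z$, or joined by a link avoiding $Z$. In each case they are connected in $G[W]-Z$.

To count the steps, let $\Omega$ contain each vertex independently with probability $1/k$. Fix a step, with its link, its set $Z$, and the set $W$ before the step. Color a vertex of $T\setminus Z$ red if it is connected in $G[W]-Z$ to the first end of the link, and blue otherwise. In $G-Z$, each inner vertex of the link has at least $2k$ neighbors in $T$ of one color. Give it that color. The link then has an edge $uv$ with $u$ red and $v$ blue.

Form $Z^\circ$ from $Z$ by replacing each edge with one of its ends outside $\{u,v\}$. Consider the event that

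- $\Omega$ contains $u$ and $v$ and avoids $Z^\circ$, and
- each of $u,v$ that lies outside $T$ has, in $G-Z$, a neighbor of its own color in $\Omega\cap T$.

Each such vertex has at least $k$ candidate neighbors outside $Z^\circ$, and the red and blue candidates are disjoint. So the event has probability at least
$$k^{-2}(1-1/k)^{k-1}(1-1/e)^2>1/(7k^2).$$
When it occurs, the step joins two components of $G[W\cap\Omega]$ that both meet $T$. This can happen at most $|T\cap\Omega|$ times. Taking expectations, there are at most $7k|T|$ steps, and so $|W|\le15k|T|$.

Let $K$ be the subgraph of $G[W]$ given by Proposition 1(4). The ends of an omitted edge have more disjoint paths in $G[W]$ than in $K$, so they have at least $k$ in $K$. Hence $K$ is also a core, and it has at most $k|W|$ edges. ∎

#### 2.3.3 Approximation guarantee

**Theorem 2.** *For a feasible instance on a simple graph with requirements in $\{1,\dots,k\}$, one can find in polynomial time a solution with at most $opt+O(k^2\alpha)$ edges for edge connectivity, and at most $opt+O(k^3\alpha)$ edges for vertex connectivity.*

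**Proof.** Apply Lemma 1 to get $P$ and $T$, and add $5k$ layers to $T$. Then $|T|=O(k\alpha)$, and $|P|\le opt+k^2\alpha/2$ by Lemma 7.

*Vertex connectivity.* Output $H=P\cup K$, with $K$ from Lemma 9. Let $Z$ be a failure set with $|Z|<r_{uv}$ that avoids $u$ and $v$. The component $A$ of $u$ in $P-Z$ has $|N_P(A)|\le|Z|<b_u$, so it meets $T$. The same holds for $v$. Since $u$ and $v$ are connected in $G-Z$, so are the vertices of $T$ that they reach. These are then connected in $K-Z$. By Menger's theorem, $H$ is feasible.

*Edge connectivity.* Construct $T'$, $E_0$ and $K^\circ$ as in Section 2.3.1, with one change. Put into $T'$ every vertex with $d_0(v)\ge k$, as before, but give each $v\in V_0\setminus T'$ a total of $2d_0(v)$ edges to vertices of $T$ in its own class. This is possible because $T$ is $5k$-dominating. We also require these edges to lie outside $P$. This too is possible: a vertex outside $T$ has degree at most $k$ in $P$, and more than $4k$ neighbors in $T$ within its class. Call the set of chosen edges $E_1$, and output
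$$H=P\cup K'\cup E_0\cup E_1.$$
Its size is $|P|+O(k|T|)$.

Suppose that a set $S$ separates $u$ from $v$ and has $e_H(S,V\setminus S)<r_{uv}$. Let $S^*$ be as in $(**)$, which still holds with the larger $E_1$. The $G$-cut of $S^*$ has fewer than $r_{uv}$ edges, so $S^*$ does not separate $u$ from $v$. Thus $A=S\triangle S^*$ contains $u$ or $v$. It also avoids $T'$. By anchoring, at least $r_{uv}$ edges of $P$ leave $A$.

Those among them that lie inside a class do not leave $S^*$, so they leave $S$. The others belong to $E_0$, and there are at most $\sum_{w\in A}d_0(w)$ of them. But at least this many edges of $E_1$ join a vertex of $A$ to a vertex of $T$ in its class. All of these leave $S$, and none belongs to $P$. Hence $e_H(S,V\setminus S)\ge r_{uv}$, a contradiction. ∎

By Proposition 2(2), an error of order $k^2\alpha$ is unavoidable with respect to the lower bound $b(V)/2$.

**Remark.** In [14] only independent vertices of requirement 2 are charged. This refinement fails for $\{1,3\}$-EC. Take vertices $v_0,\dots,v_m$, and join each consecutive pair by three paths of length two. Require three paths between $v_0$ and $v_m$, and one between every other pair. Only two vertices have requirement above 1, yet $opt=6m$ while $b(V)/2=4m+2$.

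## 3 Conclusions

In a simple graph that is $k$-connected or $k$-edge-connected, preserving that property costs only $O(k\alpha)$ more edges than preserving minimum degree $k$, and this order is optimal. Our proof gives a constant below $10^4$, which we have not tried to optimize. The examples of Proposition 2 give the lower bound $1/2$.

For nonuniform edge requirements, the excess over the degree-sum bound has worst-case order $k^2\alpha$. That proof rests on properties $(*)$ and $(**)$ only; we have not shown that a core in the stronger sense of Claim 4 exists with $O(k|T|)$ edges. For nonuniform vertex requirements, the worst-case excess lies between orders $k^2\alpha$ and $k^3\alpha$, and we leave its exact order open.

## References

1. S. Bessy and S. Thomassé. Every strong digraph has a spanning strong subgraph with at most $n+2\alpha-2$ arcs. *J. Combin. Theory B* 87, 2003.
2. G. Bodwin and S. Patel. A trivial yet optimal solution to vertex fault tolerant spanners. *PODC*, 2019.
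3. J. Cheriyan and R. Thurimella. Approximating minimum-size $k$-connected spanning subgraphs via matching. *SIAM J. Comput.* 30, 2000.
4. R. Diestel. *Graph Theory*. Springer.
5. P. Duchet and H. Meyniel. On Hadwiger's number and the stability number. *Ann. Discrete Math.* 13, 1982.
6. A. Frank. Rooted $k$-connections in digraphs. *Discrete Appl. Math.* 157, 2009.
7. H. N. Gabow and S. Gallagher. Iterated rounding algorithms for the smallest $k$-edge connected spanning subgraph. *SIAM J. Comput.* 41, 2012.
8. N. Garg, V. S. Santosh and A. Singla. Improved approximation algorithms for biconnected subgraphs via better lower bounding techniques. *SODA*, 1993.
9. A. Jabal Ameli. Improved approximations for two-edge-connected and two-vertex-connected spanning subgraphs. arXiv:2612.46466.
10. K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica* 21, 2001.
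11. D. Y. Kang. Sparse highly connected spanning subgraphs in dense directed graphs. arXiv:1801.01795.
12. D. Y. Kang, J. Kim, Y. Kim and G. Suh. Sparse spanning $k$-connected subgraphs in tournaments. arXiv:1603.02474.
13. S. Khuller and B. Raghavachari. Improved approximation algorithms for uniform connectivity problems. *J. Algorithms* 21, 1996.
14. P. Krysta. Approximating minimum size $\{1,2\}$-connected networks. *Discrete Appl. Math.* 125, 2003. See also P. Krysta and V. S. A. Kumar, *STACS*, 2001.
15. W. Mader. Ecken vom Grad $n$ in minimalen $n$-fach zusammenhängenden Graphen. *Arch. Math.* 23, 1972.
16. H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica* 7, 1992.
17. Z. Nutov. Small $\ell$-edge-covers in $k$-connected graphs. arXiv:1203.6274.
18. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
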